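# Multiview Learning under Arbitrary Lipschitz Mixing: Quasi-Polynomially Many Samples Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent correlation maximization is known to identify the component shared by two nonlinear views when the data distribution is given. It has been unclear how many samples this takes. For nonparametric mixing functions, the available bounds grow exponentially with the number of latent variables, including the private ones that the learner wants to discard.

This work removes the exponential dependence. The views are modeled as arbitrary $L$-Lipschitz functions of shared and private components, observed in Gaussian noise of variance $\sigma^2$. The latent components are Lipschitz images of Gaussian vectors. No invertibility, sparsity, low intrinsic dimension or network architecture is assumed. In dimension $M$, with $\kappa=L^2/\sigma^2\ge1$, the joint law of the views can be learned to total variation error $\varepsilon$ from
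$$M^{O(\kappa\log^3(M\kappa/\varepsilon))}$$
samples, while $M^{\Omega(\kappa\log M)}$ samples are necessary. With as many samples, latent correlation criteria can be optimized over all bounded measurable encoders. The shared component can also be extracted with at most five times the error of an oracle that knows the model, plus $\varepsilon$.

The guarantee extends to noiseless views under a third-order condition on the true encoder. Invertibility alone does not suffice: some smooth bi-Lipschitz mixtures require $\exp(\Omega(M^{1/5}))$ samples. The results are statistical, and no efficient algorithm is claimed.

## 1 Introduction

Many representation learning methods are trained on paired observations, such as two modalities or two augmentations of one sample. Deep canonical correlation analysis (Andrew et al., 2013), `BYOL` (Grill et al., 2020) and `Barlow Twins` (Zbontar et al., 2021) all seek encoders whose outputs agree across the pair.

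Lyu et al. (2022) and von Kügelgen et al. (2021) explained such criteria with a generative model. Each view is an unknown nonlinear mixture of a shared component and a private component, and matching the views recovers the shared one up to an invertible map. Much of the appeal of this explanation is that the mixing functions are unrestricted.

That generality is costly once the sample is finite. Private information such as texture, background or sensor state is high-dimensional, and estimating an unrestricted function of many variables normally takes exponentially many samples. The finite-sample theorem of Lyu et al. (2022) therefore assumes an encoder class that is both small and able to invert the mixing. This leaves a basic question: *can the shared component of a general high-dimensional nonlinear mixture be learned from fewer than exponentially many samples?*

We answer this question affirmatively. Our contributions are as follows.

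**(i) Learning Noisy Lipschitz Mixtures.** We show that all Lipschitz images of a Gaussian vector, observed in Gaussian noise, form a class with quasi-polynomial metric entropy in total variation. The result covers every Gaussian-latent variational autoencoder with a Lipschitz decoder and isotropic Gaussian output noise, whatever its size.

**(ii) Latent Correlation Maximization.** We construct a finite encoder class, independent of the data, whose log-cardinality is quasi-polynomial. Empirical optimization over this class competes with all bounded measurable encoders, for every mixture in the model.

**(iii) Shared Component Identification.** From unlabeled pairs, we obtain an encoder whose output and the true shared component predict each other through Lipschitz maps. The error is at most five times the oracle error, plus $\varepsilon$. The guarantee extends to noiseless views.

**(iv) Lower Bounds.** Learning the joint law requires quasi-polynomially many samples, with an exponent linear in the signal-to-noise ratio. For noiseless views, even perfect identifiability and bounded condition numbers do not prevent stretched-exponential sample complexity.

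**Notation.** See Appendix A. All proofs are in the supplementary materials.

## 2 Background: Latent Correlation with Finitely Many Samples

### 2.1 Latent Correlation Criteria

A typical criterion for an encoder pair $f=(f^{(1)},f^{(2)})$ is
$$
\mathcal R(f)=\mathbb E\|f^{(1)}-f^{(2)}\|^2+\lambda\sum_{q=1}^2\Big(\|\mathbb E f^{(q)}\|^2+\|\mathbb E f^{(q)}f^{(q)\top}-I\|^2\Big),\tag{1}
$$
where $f^{(q)}$ is evaluated at the view $x^{(q)}$. When the penalty vanishes, minimizing the first term maximizes the cross-view correlation.

We call $\mathcal R$ a *batch criterion of size $K$* if $\mathcal R(f)$ is the expectation of a $[0,1]$-valued loss of $f$ on $K$ independent pairs. For encoders with values in a fixed ball, (1) is a batch criterion of size 2 after an affine rescaling. Bounded minibatch versions of the `Barlow Twins` and contrastive losses are also of this form.

### 2.2 Existing Sample Complexity Bounds

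• **Bounds through the encoder class.** Lyu et al. (2022, Theorem 3) bound the leakage of private information by
$$O\big((D\mathfrak R_N+\sqrt{\log(1/\delta)/N}+\nu^2)^{2/3}\big).$$
Here $\mathfrak R_N$ is the Rademacher complexity of the encoder class and $\nu$ is its uniform approximation error. A class that uniformly approximates all Lipschitz functions needs exponentially many samples before $\mathfrak R_N$ is small.

• **Bounds through the generator class.** For smooth generators with $d$ latent variables, the known error rates have the form $N^{-O(1/d)}$, unless a low-dimensional or compositional structure is imposed (Schreuder et al., 2021; Chae et al., 2023).

• **Bounds through the noise.** General Gaussian location mixtures with compact mixing support can be learned at a nearly parametric rate in $N$, with a prefactor exponential in the dimension (Saha & Guntuboyina, 2020).

The improvement below uses the Lipschitz property and the noise together.

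## 3 Understanding the Sample Complexity of Multiview Learning

### 3.1 Multiview as Noisy Lipschitz Mixtures

The views are
$$
x^{(q)}=g^{(q)}\big(z,c^{(q)}\big)+\sigma\xi^{(q)}\in\mathbb R^{M_q},\qquad q=1,2.\tag{2}
$$
The component $z\in\mathbb R^D$ is shared, $c^{(q)}\in\mathbb R^{D_q}$ is private, and $\xi^{(q)}$ is standard Gaussian noise.

**Assumption 1 (Lipschitz Mixing).** The vectors $z,c^{(1)},c^{(2)},\xi^{(1)},\xi^{(2)}$ are independent. Each of $z,c^{(1)},c^{(2)}$ is the image of a standard Gaussian vector of the same dimension under an unknown 1-Lipschitz map. Each $g^{(q)}$ is an unknown $L$-Lipschitz map. The views and $z$ have mean zero.

The admissible latent laws include the uniform law on $[-1,1]^D$ and all 1-strongly log-concave laws (Caffarelli, 2000). The learner knows the dimensions, $L$ and $\sigma$. Let $M\ge2$ bound both $D+D_1+D_2$ and $M_1+M_2$. Enlarging $L$ if necessary, put
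$$
\kappa=\frac{L^2}{\sigma^2}\ge1,\qquad H(\varepsilon)=M^{C\kappa\log^3(M\kappa/\varepsilon)},
$$
where $C$ is a sufficiently large absolute constant. Throughout, $\varepsilon,\delta\in(0,1/2)$.

A constant $\kappa$ allows a constant signal-to-noise ratio in every coordinate. The signal can then have norm of order $\sigma\sqrt M$ and spread over exponentially many balls of radius $\sigma$.

**Learning Goals.** We want to learn the joint law $P$ of the views, optimize a correlation criterion, and extract $z$. The benchmark for the last goal is the oracle error
$$
\eta=\max_{q=1,2}\mathbb E\big\|z-\mathbb E[z\mid x^{(q)}]\big\|^2 .
$$
No method achieves an error below $\eta$ from each of the two views, even if it knows the model.

### 3.2 A Latent Matching-Based Learning Criterion

Given an estimate $\widetilde P$ of the joint law and a tolerance $\varepsilon'$, consider
$$
\begin{aligned}
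\underset{\widehat{\mathcal M},\,f^{(1)},f^{(2)}}{\text{minimize}}\quad&\max_{q=1,2}\ \mathbb E_{\widehat{\mathcal M}}\big\|z-f^{(q)}(x^{(q)})\big\|^2\\
\text{subject to}\quad&\widehat{\mathcal M}\text{ satisfies Assumption 1},\qquad \mathrm{TV}\big(P_{\widehat{\mathcal M}},\widetilde P\big)\le\varepsilon'.
\end{aligned}\tag{3}
$$
Here $\widehat{\mathcal M}$ is a model of the form (2), and $P_{\widehat{\mathcal M}}$ is its law of the views. As in the slack-variable criterion of Lyu et al. (2022), both encoders are matched to one common variable. Fitting the distribution takes the place of their invertibility constraint.

To encode a new view $x^{(q)}$, we draw from the posterior of $z$ under the fitted model and project the draw onto a ball of radius $R=C\sqrt{D+\log(1/\varepsilon)}$. We call the result $\widehat z^{(q)}$.

### 3.3 Theoretical Understanding

Let $\mathcal P(M,\kappa)$ be the set of laws of $G(s)+\xi$, where $s,\xi\sim N(0,I_M)$ are independent and $G:\mathbb R^M\to\mathbb R^M$ is $\sqrt\kappa$-Lipschitz with $\mathbb EG(s)=0$. After division by $\sigma$ and padding with pure-noise coordinates, the joint law in (2) belongs to $\mathcal P(M,2\kappa)$.

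**Theorem 1 (Learning the Joint Law).** *The class $\mathcal P(M,\kappa)$ is covered by at most $e^{H(\varepsilon)}$ sets of total variation diameter at most $\varepsilon$. Moreover, given $N\ge H(\varepsilon)\log(2/\delta)$ independent samples from any law $P$, an estimator $\widetilde P$ satisfies*
$$
\mathrm{TV}(\widetilde P,P)\le3\inf_{Q\in\mathcal P(M,\kappa)}\mathrm{TV}(Q,P)+\varepsilon
$$
*with probability at least $1-\delta$.*

Approximating the generator does not give this result. Truncating the Hermite expansion of $G$ at degree $k$ guarantees only a squared error of $\kappa M/k$. A coupling bound on total variation would then need $k$ of order $\kappa M$.

The proof instead shows that the mixed moments of $s$ and $G(s)$ of polylogarithmic order nearly determine the noisy law. It has three steps.

1. Condition on a slightly noisy copy of $s$. The remaining signal has a small Poincaré constant, although its total variance may still be huge.
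2. For such a signal, the Bayes denoiser is exponentially close to a low-degree polynomial. Its moments of logarithmic order therefore nearly determine its noisy law.
3. These conditional moments are smoothed functions of the conditioning variable. Their Hermite coefficients decay geometrically, however rough $G$ is.

**Theorem 2 (Latent Correlation Maximization).** *Let $\mathcal R$ be a batch criterion of size $K$ on any set $\mathcal F_0$ of encoder pairs. There is a subset $\mathcal F\subset\mathcal F_0$, independent of the data and of the mixture, with $\log|\mathcal F|\le H(\varepsilon/K)$ and the following property. Under Assumption 1, if $N\ge H(\varepsilon/K)\log(2/\delta)$, the empirical minimizer $\widehat f$ over $\mathcal F$ satisfies*
$$
\mathcal R(\widehat f)\le\inf_{f\in\mathcal F_0}\mathcal R(f)+\varepsilon
$$
*with probability at least $1-\delta$.*

One may take $\mathcal F_0$ to be all measurable encoders with values in a fixed ball. Thus a class with small excess risk and quasi-polynomial complexity always exists, and need not be assumed.

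**Theorem 3 (Shared Component Extraction).** *Under Assumption 1, let $N\ge H(\varepsilon)\log(2/\delta)$ and $\varepsilon'=\varepsilon/(CR^2)$. Take $\widetilde P$ from Theorem 1 at accuracy $\varepsilon'$, and solve (3) to within $\varepsilon/C$. With probability at least $1-\delta$, for each $q$ there are $R\sqrt\kappa$-Lipschitz maps $\gamma,\widetilde\gamma:\mathbb R^D\to\mathbb R^D$ such that*
$$
\mathbb E\big\|\widehat z^{(q)}-\gamma(z)\big\|^2\le5\eta+\varepsilon,\qquad
\mathbb E\big\|z-\widetilde\gamma(\widehat z^{(q)})\big\|^2\le5\eta+\varepsilon .
$$
*Both $\mathbb E\|\nabla\gamma(z)\|^2$ and $\mathbb E\|\nabla\widetilde\gamma(\widehat z^{(q)})\|^2$ are at most $\kappa(4\eta+\varepsilon)$. The expectations are over a fresh sample from the true model and the randomness of the encoder.*

This is a finite-sample form of identification up to an invertible map. The first inequality says that the private information is removed. The second says that the shared information is retained. The regularity bounds do not depend on the private dimensions.

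When the views are noiseless, the learner can add the noise itself.

**Corollary 1 (Noiseless Views).** *Let Assumption 1 hold with $\sigma=0$ and $L\ge1$. Suppose $z=F^{(q)}(x^{(q)})$ for $q=1,2$, where each coordinate $F_i^{(q)}\in C^2(\mathbb R^{M_q})$ and its Laplacian are $\Lambda$-Lipschitz, with $\Lambda\ge1$. Let $\varepsilon\le L^{-2}$ and $\kappa=40L^2\Lambda^2/\varepsilon$. Then $H(\varepsilon)\log(2/\delta)$ samples suffice to make both mean squared errors in Theorem 3 at most $\varepsilon D$, with probability at least $1-\delta$.*

For example, the condition holds at every width for $F_i(x)=v^\top\phi(Wx)$, provided $\|v\|$, $\|W\|_{\rm op}$, $\phi'$ and $\phi'''$ are bounded. The learner needs no such representation.

The last two theorems limit what can be improved.

**Theorem 4 (Quasi-Polynomial Lower Bound).** *Let $M\ge C$ and $1\le\kappa\le M^{1/10}$. Suppose an estimator learns the joint law to total variation error $1/5$ with probability $2/3$ for all models under Assumption 1. Then it uses at least $M^{c\kappa\log M}$ samples.*

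At a fixed small accuracy, the logarithm of the sample complexity thus lies between $c\kappa\log^2M$ and $C\kappa\log^4M$.

**Theorem 5 (Invertibility Is Not Enough).** *For infinitely many $M$, there is a family of noiseless models under Assumption 1 with these properties:*

- *$D=1$, the latent variables are uniform on a cube, and $x^{(2)}=z$;*
- *$g^{(1)}$ is a smooth diffeomorphism onto its image, and both it and its inverse are $C$-Lipschitz.*

*For every learner that uses at most $\exp(cM^{1/5})$ samples and outputs an encoder $\widehat f$ with values in $[-1,1]$, some model in the family satisfies*
$$
\mathbb E_{\rm data}\operatorname{Var}_z\Big(\mathbb E\big[\widehat f(x^{(1)})\mid z\big]\Big)\le CM^{-1/5}.
$$

In this family the optimal latent correlation is one, and the second view even supplies the labels. Yet the learned encoder has vanishing covariance with every unit-variance function of $z$. A condition beyond invertibility, such as the robustness to noise used above, is therefore necessary.

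**Remark (Private Components).** We do not claim to identify $c^{(q)}$. Independence from $z$ does not suffice for this, contrary to Theorem 2 of Lyu et al. (2022) as stated. If $c^{(q)}$ is a standard Gaussian vector in the plane, rotating it by the angle $z_1$ preserves independence, smoothness and invertibility (cf. Hyvärinen & Pajunen, 1999). Cross-view generation is unaffected: total variation error $\varepsilon$ in the joint law gives average error at most $2\varepsilon$ in the law of one view given the other.

## 4 Implementation

**Selecting a Law.** Choose one law $Q_j$ from each covering set in Theorem 1. Let $\mathcal A$ consist of the sets on which the density of one $Q_j$ exceeds that of another. With $P_N$ the empirical law, take
$$
\widetilde P\in\arg\min_{Q_j}\ \max_{A\in\mathcal A}|Q_j(A)-P_N(A)|.
$$
This is the minimum distance estimator of Yatracos (1985). It satisfies (Devroye & Lugosi, 2001, Theorem 6.3)
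$$
\mathrm{TV}(\widetilde P,P)\le3\min_j\mathrm{TV}(Q_j,P)+2\max_{A\in\mathcal A}|P_N(A)-P(A)|.\tag{4}
$$

**Centering.** Translating a law of the form (2) by $v$ moves it by at most $\|v\|/\sigma$ in total variation. Uncentered data can therefore be centered using a separate sample of polynomial size.

**Computational Cost.** The selection step and (3) are exhaustive searches. They establish how much data is needed and are not proposed as practical algorithms.

## 5 Related Work - Identifiability and High-Dimensional Density Estimation

Population identifiability of shared components was established by Lyu et al. (2022), von Kügelgen et al. (2021) and Daunhawer et al. (2023). Han et al. (2025) and Klindt et al. (2026) obtain affine or orthogonal identifiability for correlated Gaussian latents. The finite-sample analyses of Lyu et al. (2022) and Lyu & Fu (2022) depend on the complexity of an assumed function class.

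The closest methods come from Gaussian mixture learning. Gatmiry et al. (2024) and Chen et al. (2024) approximate scores by piecewise polynomials, then pass from scores to distributions by Girsanov's theorem, as in Chen et al. (2023). We borrow this passage. The bound of Gatmiry et al. is quasi-polynomial when the mixing measure lies in polynomially many balls of constant radius, whereas our mixing measures may need exponentially many. Comparing Gaussian mixtures through their moments is also well established; see Wu & Yang (2020).

Bizeul & Klartag (2025) learn a scalar Lipschitz function of an observed Gaussian input from polynomially many samples at fixed accuracy. Their entropy lower bound is an ingredient of Theorem 4. Dimension-free polynomial approximation is known for strongly log-concave laws (Bizeul & Klartag, 2026); see also arXiv:2612.27425 for a version under a curvature lower bound. Our inputs are unobserved, and the laws of our signals need not be log-concave or have densities.

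Iterating the Poincaré inequality on derivative tensors is a known device (e.g., Adamczak & Wolff, 2015). Related estimates appear in work on the Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026). Conditioning on a noisy copy is the idea behind stochastic localization (Eldan, 2013), applied here in the latent space. To our knowledge, no earlier result gives quasi-polynomial sample complexity in total variation for the full class of noisy Lipschitz generators.

## 6 Conclusion

At any fixed signal-to-noise ratio, arbitrary Lipschitz multiview mixtures can be learned from quasi-polynomially many samples. The same number suffices for latent correlation maximization and shared component extraction. A quasi-polynomial count is necessary for the joint law, and invertibility alone gives no comparable guarantee for noiseless views.

Three questions remain open: the exact power of the logarithm, whether extraction alone needs only polynomially many samples at fixed accuracy, and which subclasses admit efficient algorithms.

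## References

- R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.
- G. Andrew, R. Arora, J. Bilmes and K. Livescu. Deep canonical correlation analysis. *ICML*, 2013.
- P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
- P. Bizeul and B. Klartag. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755, 2026.
- P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- M. Chae, D. Kim, Y. Kim and L. Lin. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *JMLR*, 2023.
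- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.
- S. Chen, V. Kontonis and K. Shah. Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893, 2024.
- I. Daunhawer, A. Bizeul, E. Palumbo, A. Marx and J. Vogt. Identifiability results for multimodal contrastive learning. *ICLR*, 2023.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- K. Gatmiry, J. Kelner and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
- J.-B. Grill et al. Bootstrap your own latent. *NeurIPS*, 2020.
- Z. Han, S. Matthes and H. Shen. Provable affine identifiability of nonlinear CCA under latent distributional priors. arXiv:2510.04758, 2025.
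- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.
- D. Klindt, Y. LeCun and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- *Learning a distribution can be exponentially easier than learning its score.* arXiv:2612.27425, 2026.
- Q. Lyu and X. Fu. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*, 2022.
- Q. Lyu, X. Fu, W. Wang and S. Lu. Understanding latent correlation-based multiview learning and self-supervision: an identifiability perspective. *ICLR*, 2022.
- S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*, 2020.
- N. Schreuder, V.-E. Brunel and A. Dalalyan. Statistical guarantees for generative models without domination. *ALT*, 2021.
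- J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
- J. Zbontar, L. Jing, I. Misra, Y. LeCun and S. Deny. Barlow Twins. *ICML*, 2021.

---

# Supplementary Materials

## A Notation

| Notation | Definition |
|---|---|
| $C,c$ | positive absolute constants, which may change between occurrences |
| $\lVert\cdot\rVert$ | Euclidean norm of the entries of a vector, matrix or tensor |
| $\lVert V\rVert_p$ | $(\mathbb E\lVert V\rVert^p)^{1/p}$ for a random $V$ |
| $\mathrm{sd}$, $\mathrm{TV}$, $\mathrm{KL}$ | standard deviation, total variation distance, relative entropy |
| $x^J$, $\lvert J\rvert$ | monomial with multi-index $J$, and its degree |
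| $h_I$ | orthonormal Hermite polynomial with multi-index $I$ |
| $\mathrm{He}_j$ | Hermite tensor of order $j$ |
| $\lVert\nabla\gamma\rVert^2$ | sum of the squared local slopes of the coordinates of $\gamma$ |

The local slope of $f$ at $z$ is $\limsup_{z'\to z}|f(z')-f(z)|/\|z'-z\|$.

A random vector $X$ has *Poincaré constant at most $\alpha^2$* if
$$\operatorname{Var}F(X)\le\alpha^2\,\mathbb E\|\nabla F(X)\|^2$$
for every $C^1$ function $F$ with $\mathbb EF(X)^2<\infty$. Such a vector has a finite exponential moment. By the Gaussian Poincaré inequality, every $\alpha$-Lipschitz image of a standard Gaussian vector has this property.

## B Proof of Theorem 1

### B.1 A Lemma on Polynomial Denoisers

**Lemma 1.** *Let $m\ge1$ be an integer. Let $X$ have Poincaré constant at most $\alpha^2$, where $0<\alpha^2\le1/(36m)$. Put $Y=X+\xi$, with $\xi$ an independent standard Gaussian vector. For every square-integrable $f(X)$, there is a polynomial $p$ of degree less than $m$ such that*
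$$
\big\|\mathbb E[f(X)\mid Y]-p(Y)\big\|_2\le2^{-m}\,\mathrm{sd}(f(X)).
$$

*Proof.* Let $p(Y)$ be the orthogonal projection of $\mathbb E[f(X)\mid Y]$ onto polynomials of degree less than $m$. We may assume that the residual is nonzero. Let $\psi(Y)$ be the residual normalized to unit norm, and put $\Psi(x)=\mathbb E\psi(x+\xi)$. The norm of the residual equals
$$\mathbb E[\psi(Y)f(X)]=\operatorname{Cov}(\Psi(X),f(X)).$$
It suffices to prove $\mathrm{sd}(\Psi(X))\le2^{-m}$.

**Step 1: derivatives of $\Psi$.** For almost every $x$ under the law of $X$, we have $\mathbb E\psi(x+\xi)^2<\infty$. One such $x$ is enough to make $\Psi$ smooth everywhere, with
$$\nabla^j\Psi(x)=\mathbb E[\psi(x+\xi)\mathrm{He}_j(\xi)].$$
Put $n_j=\|\nabla^j\Psi(X)\|_2$ and $b_j=\mathbb E\nabla^j\Psi(X)$. Bessel's inequality in $\xi$, and the Poincaré inequality applied entrywise, give
$$
n_j\le\sqrt{j!},\qquad\|\nabla^j\Psi(X)-b_j\|_2\le\alpha n_{j+1}.\tag{B.1}
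$$

**Step 2: Appell polynomials.** Define symmetric tensor-valued polynomials $A_j$ by
$$
\frac{e^{v\cdot x}}{\mathbb Ee^{v\cdot X}}=\sum_{j\ge0}\frac{\langle A_j(x),v^{\otimes j}\rangle}{j!}.
$$
Then $A_0=1$, and $\mathbb EA_j(X)=0$ for $j\ge1$. For a symmetric tensor $T$ with slices $T_l$, differentiation gives $\partial_l\langle A_j,T\rangle=j\langle A_{j-1},T_l\rangle$. Applying the Poincaré inequality $j$ times yields
$$
\|\langle A_j(X),T\rangle\|_2\le j!\,\alpha^j\|T\|.\tag{B.2}
$$

Multiply the generating function at $x=X$ by $e^{v\cdot\xi-\|v\|^2/2}$. The product depends on $(X,\xi)$ only through $Y$. Hence
$$
\sum_{i=0}^j\binom ji\big\langle T,A_i(X)\otimes\mathrm{He}_{j-i}(\xi)\big\rangle\tag{B.3}
$$
is a polynomial in $Y$ of degree at most $j$.

**Step 3: a recursion.** For $1\le j<m$, the polynomial (B.3) is orthogonal to $\psi(Y)$. Take $T=b_j$ and condition on $X$. Since $A_i(X)$ is centered for $i\ge1$,
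$$
0=\|b_j\|^2+\sum_{i=1}^j\binom ji\,\mathbb E\big\langle b_j,\ A_i(X)\otimes(\nabla^{j-i}\Psi(X)-b_{j-i})\big\rangle .
$$
Apply (B.2) to the slices of $b_j$, followed by Cauchy–Schwarz and (B.1). The $i$th expectation has absolute value at most $i!\,\alpha^i\|b_j\|\cdot\alpha n_{j+1-i}$. Using $\binom ji i!\le m^i$ and $n_j\le\|b_j\|+\alpha n_{j+1}$, we obtain
$$
n_j\le\alpha\sum_{i=0}^j(m\alpha)^i\,n_{j+1-i},\qquad1\le j<m.\tag{B.4}
$$

**Step 4: solving the recursion.** Let $S=\max_{1\le j\le m}(3\alpha)^jn_j$. For $j<m$, (B.4) gives
$$
(3\alpha)^jn_j\le\frac S3\sum_{i\ge0}(3m\alpha^2)^i\le\frac S2 .
$$
So the maximum is attained at $j=m$. Since $m!\le m^{m-1}$,
$$
n_1\le(3\alpha)^{m-1}\sqrt{m!}\le(3\alpha\sqrt m)^{m-1}\le2^{1-m}.
$$
Therefore $\mathrm{sd}(\Psi(X))\le\alpha n_1\le2^{-m}$. ∎

### B.2 A Lemma on Moment Matching

**Lemma 2.** *Let $X,X'\in\mathbb R^M$ both have Poincaré constant at most $1/(36m)$. Suppose $\|X\|_2,\|X'\|_2\le B$, where $B\ge2$, and put*
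$$\Delta=\max_{|J|\le2m}|\mathbb EX^J-\mathbb EX'^J|.$$
*Then*
$$
\mathrm{TV}(X+\xi,\ X'+\xi)\le\sqrt M\,2^{-m}+(BMm)^{Cm}\sqrt\Delta .
$$

*Proof.* Let $W$ be an independent Brownian motion. For $0<t\le1$, put
$$
Y_t=tX+W_t,\qquad a_t(y)=\mathbb E[X\mid Y_t=y],\qquad\mathcal E_t(p)=\mathbb E\|X-p(Y_t)\|^2 .
$$
Let $p_t$ minimize $\mathcal E_t$ over polynomial maps of degree less than $m$. The Gram matrix is nonsingular, so the coefficients of $p_t$ are continuous in $t$. Define $Y'_t,a'_t,\mathcal E'_t,p'_t$ from $X'$ in the same way.

Apply Lemma 1 to $\sqrt tX$, with each coordinate of $X$ as the function $f$. This gives
$$
\mathbb E\|(a_t-p_t)(Y_t)\|^2\le M4^{-m},\tag{B.5}
$$
and likewise for the primed quantities.

**Step 1: the two risks nearly agree.** We claim that
$$
|\mathcal E_t(p)-\mathcal E'_t(p)|\le\theta:=(BMm)^{Cm}\Delta\qquad\text{for }p\in\{p_t,p'_t\}.\tag{B.6}
$$
By symmetry, consider $p=p_t$. As $p_t(Y_t)$ is a projection of $X$, its norm is at most $B$. Averaging over $X$ shows that some $x_0$ satisfies
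$$\|x_0\|^2+\mathbb E\|p_t(tx_0+\sqrt t\,\xi)\|^2\le2B^2 .$$

The polynomial map $\bar p(w)=p_t(tx_0+\sqrt t\,w)$ therefore has Hermite coefficients bounded by $2B$. Each coordinate has at most $(M+1)^m$ of them. Converting to monomials bounds the sum of the absolute coefficients of $\bar p$ by $(BMm)^{Cm}$.

Now $\mathcal E_t(p_t)=\mathbb Er(X)$ and $\mathcal E'_t(p_t)=\mathbb Er(X')$, where
$$
r(x)=\mathbb E\big\|x-\bar p\big(\sqrt t(x-x_0)+\xi\big)\big\|^2
$$
is a polynomial of degree at most $2m$. The substitution multiplies the absolute coefficient sum by at most $(2+2B)^m$. Squaring at most squares that sum, and the Gaussian expectation costs a factor of at most $(2m)^m$. So the absolute coefficients of $r$ sum to at most $(BMm)^{Cm}$, uniformly in $t$. This proves (B.6).

**Step 2: one polynomial denoises both signals.** By (B.6) and the optimality of $p_t$,
$$
\mathcal E'_t(p_t)\le\mathcal E_t(p_t)+\theta\le\mathcal E_t(p'_t)+\theta\le\mathcal E'_t(p'_t)+2\theta .
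$$
Subtracting the Bayes risk of $X'$ gives
$$
\mathbb E\|(a'_t-p_t)(Y'_t)\|^2\le M4^{-m}+2\theta.\tag{B.7}
$$

**Step 3: from denoisers to laws.** Let $\mathsf P,\mathsf P'$ be the path laws of $Y,Y'$ on $[0,1]$. For a bounded measurable drift $b_t(y)$, let $\mathsf Q$ be the probability law whose density with respect to Wiener measure is
$$
\exp\Big(\int_0^1b_t(Y_t)\cdot dY_t-\frac12\int_0^1\|b_t(Y_t)\|^2dt\Big).
$$
The density of $\mathsf P$ has the same form with $a_t$ in place of $b_t$. This follows from Itô's formula for $\log\mathbb Ee^{X\cdot y-t\|X\|^2/2}$, whose gradient in $y$ is $a_t(y)$. Since $dY_t=X\,dt+dW_t$, taking expectations gives
$$
\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)=\frac12\int_0^1\mathbb E\|(a_t-b_t)(Y_t)\|^2dt .
$$
The same identity holds for $\mathsf P'$, with $a_t'$ and $Y_t'$.

Choose $b_t$ to be $p_t$ projected onto a ball. Apply Pinsker's inequality to both divergences, use the triangle inequality through $\mathsf Q$, and let the radius of the ball tend to infinity. Dominated convergence, (B.5) and (B.7) give
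$$
\mathrm{TV}(\mathsf P,\mathsf P')\le\tfrac12\sqrt{M4^{-m}}+\tfrac12\sqrt{M4^{-m}+2\theta}\le\sqrt M\,2^{-m}+\sqrt\theta .
$$
Restricting to time $t=1$ proves the lemma. ∎

### B.3 Proof of Theorem 1

Let $\ell=\log(M\kappa/\varepsilon)$ and set
$$
m=\Big\lceil\log_2\frac{4\sqrt M}\varepsilon\Big\rceil,\qquad B^2=\frac{8\kappa M}\varepsilon,\qquad\rho=\sqrt{1-\frac1{36\kappa m}},\qquad k=\lceil C_1\kappa\ell^3\rceil,
$$
where $C_1$ is a large absolute constant.

**Step 1: the cells.** Associate with each generator $G$ the numbers
$$
S_{I,J}(G)=\mathbb E\big[h_I(s)G(s)^J\big],\qquad|I|\le k,\quad|J|\le2m .
$$
Gaussian concentration gives $\|G_i(s)\|_p\le C\sqrt{\kappa p}$. By Hölder's inequality,
$$|S_{I,J}(G)|\le\|G(s)^J\|_2\le\Gamma:=(C\kappa m)^m .$$
Divide $[-\Gamma,\Gamma]$ into intervals of length at most $\tau=(M+1)^{-k/2}\rho^k$. Place two generators in the same cell if each $S_{I,J}$ falls in the same interval for both. The logarithm of the number of cells is at most
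$$
(M+1)^{k+2m}\log(2+2\Gamma/\tau)\le H(\varepsilon).
$$

**Step 2: conditioning.** Let $G,G'$ lie in one cell. Write $s=\rho u+\sqrt{1-\rho^2}\,w$ with $u,w$ independent standard Gaussian vectors. Given $u$, both $G(s)$ and $G'(s)$ have Poincaré constant at most $\kappa(1-\rho^2)=1/(36m)$.

Put $F_J=G^J-G'^J$. Mehler's formula gives
$$
\mathbb E[F_J(s)\mid u]=\sum_I\rho^{|I|}\,\mathbb E[h_I(s)F_J(s)]\,h_I(u).
$$
The terms with $|I|\le k$ have total norm at most $\tau(M+1)^{k/2}=\rho^k$. The other terms have total norm at most $2\Gamma\rho^k$. Hence $\Delta(u)=\max_{|J|\le2m}|\mathbb E[F_J(s)\mid u]|$ satisfies
$$
\mathbb E\Delta(u)\le(M+1)^{2m}(1+2\Gamma)\rho^k\le\exp\Big(C\ell^2-\frac k{72\kappa m}\Big).
$$

**Step 3: the diameter of a cell.** The Poincaré inequality gives $\mathbb E\|G(s)\|^2\le\kappa M$. By Markov's inequality, the conditional second moments of $G(s)$ and $G'(s)$ are both at most $B^2$ outside an event of probability $\varepsilon/4$. Apply Lemma 2 conditionally on $u$, then average:
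$$
\mathrm{TV}\big(G(s)+\xi,\ G'(s)+\xi\big)\le\frac\varepsilon4+\frac\varepsilon4+(BMm)^{Cm}\sqrt{\mathbb E\Delta(u)} .
$$
We have $m\le C\ell$ and $(BMm)^{Cm}\le e^{C\ell^2}$. For $C_1$ large enough, the last term is at most $\varepsilon/2$. This proves the covering statement.

**Step 4: estimation.** Use the estimator of Section 4 with covering sets of diameter $\varepsilon/6$. Then $\log|\mathcal A|\le2H(\varepsilon/6)$. By Hoeffding's inequality, the maximum in (4) is at most $\varepsilon/4$ with probability $1-\delta$ once
$$N\ge8\varepsilon^{-2}\big(2H(\varepsilon/6)+\log(2/\delta)\big).$$
Enlarging the constant in $H$ completes the proof. ∎

## C Proof of Theorem 2

Write $\mathcal R_Q$ for the criterion under the law $Q$. By Theorem 1, choose laws $Q_j$ such that every admissible $P$ is within $\varepsilon/(6K)$ of one of them. For each $j$, choose $f_j\in\mathcal F_0$ minimizing $\mathcal R_{Q_j}$ to within $\varepsilon/6$. Let $\mathcal F=\{f_j\}$.

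If $\mathrm{TV}(P,Q_j)\le\varepsilon/(6K)$, the $K$-fold product laws are within $\varepsilon/6$. Thus $|\mathcal R_P-\mathcal R_{Q_j}|\le\varepsilon/6$ on all of $\mathcal F_0$, and
$$\mathcal R_P(f_j)\le\inf_{\mathcal F_0}\mathcal R_P+\varepsilon/2 .$$

Compute the empirical criterion on $\lfloor N/K\rfloor$ disjoint batches. By Hoeffding's inequality, it is within $\varepsilon/4$ of $\mathcal R_P$ on all of $\mathcal F$ with probability $1-\delta$, provided $N\ge CK\varepsilon^{-2}\log(2|\mathcal F|/\delta)$. The constant factors and $K\varepsilon^{-2}$ are absorbed by enlarging the constant in $H$. ∎

## D Proofs of Theorem 3 and Corollary 1

### D.1 A Lemma on Matched Encoders

**Lemma 3.** *Under Assumption 1, let $\Phi_q=\Phi_q(x^{(q)})$ take values in the ball of radius $R$, and put $\gamma(z)=\mathbb E[\Phi_1\mid z]$. Then $\gamma$ is $R\sqrt\kappa$-Lipschitz, and*
$$
\mathbb E\|\Phi_1-\gamma(z)\|^2\le\mathbb E\|\Phi_1-\Phi_2\|^2,\qquad
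\|\nabla\gamma(z)\|^2\le\kappa\,\mathbb E\big[\|\Phi_1-\gamma(z)\|^2\mid z\big]\le\kappa R^2 .
$$

*Proof.* The views are independent given $z$. So $\Phi_1-\gamma(z)$ is orthogonal to $\gamma(z)-\Phi_2$, which gives the first inequality.

Let $P_z$ be the law of $x^{(1)}$ given $z$. The Gaussian $\chi^2$ formula at fixed $c^{(1)}$ and data processing give $\chi^2(P_{z'}\|P_z)\le e^{\kappa\|z'-z\|^2}-1$. For every unit vector $v$, Cauchy–Schwarz then yields
$$
|v\cdot(\gamma(z')-\gamma(z))|^2\le\operatorname{Var}(v\cdot\Phi_1\mid z)\,\big(e^{\kappa\|z'-z\|^2}-1\big).
$$
Letting $z'\to z$ proves the remaining claims. ∎

### D.2 Proof of Theorem 3

We prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$; adjusting the constants gives the statement. Take $q=1$ and write $\widehat z=\widehat z^{(1)}$.

With probability $1-\delta$, the true model is feasible in (3). The stated sample size suffices because $\log(M\kappa/\varepsilon')\le C\log(M\kappa/\varepsilon)$. The fitted model then has oracle error at most $\eta+\varepsilon$, and its law of the views is within $2\varepsilon'$ of $P$. Write $\widehat{\mathbb E}$ for expectation under the fitted model. Switching between the two laws changes the expectation of any $[0,4R^2]$-valued function of the views by $O(\varepsilon)$.

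In either model, let $\bar z$ be the projection of $z$ onto the ball of radius $R$. Since $\mathbb E\|z\|^2\le D$, Gaussian concentration and the choice of $R$ give
$$
\mathbb E\big[\|z\|^2;\ \|z\|>R\big]\le\varepsilon\tag{D.1}
$$
in both models. Define
$$\Phi_q=\mathbb E[\bar z\mid x^{(q)}],\qquad\widehat\Phi_q=\widehat{\mathbb E}[\bar z\mid x^{(q)}].$$
Projection is 1-Lipschitz, so each of these predicts $\bar z$ in its own model with error at most $\eta+\varepsilon$. The triangle inequality, followed by a switch of laws, gives
$$
\mathbb E\|\widehat\Phi_1-\widehat\Phi_2\|^2\le4\eta+O(\varepsilon),\qquad
\widehat{\mathbb E}\|\Phi_1-\Phi_2\|^2\le4\eta+O(\varepsilon).\tag{D.2}
$$

**Removal of private information.** Put $\gamma(z)=\mathbb E[\widehat\Phi_1\mid z]$. Given $(x^{(1)},z)$, the output $\widehat z$ has mean $\widehat\Phi_1$. Hence
$$
\mathbb E\|\widehat z-\gamma(z)\|^2=\mathbb E\|\widehat z-\widehat\Phi_1\|^2+\mathbb E\|\widehat\Phi_1-\gamma(z)\|^2 .
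$$
The first term is at most $\eta+O(\varepsilon)$ by a switch of laws. The second is at most $4\eta+O(\varepsilon)$ by Lemma 3 and (D.2). Lemma 3 also gives both regularity bounds for $\gamma$.

**Retention of shared information.** Put $\widetilde\gamma(z)=\widehat{\mathbb E}[\Phi_1\mid z]$. By Lemma 3 in the fitted model, $\widetilde\gamma$ is $R\sqrt\kappa$-Lipschitz and
$$
\widehat{\mathbb E}\|\Phi_1-\widetilde\gamma(z)\|^2\le4\eta+O(\varepsilon),\qquad
\widehat{\mathbb E}\|\nabla\widetilde\gamma(z)\|^2\le\kappa(4\eta+O(\varepsilon)).
$$
By (D.1), the true law of $(x^{(1)},\widehat z)$ is within $2\varepsilon'+\varepsilon/R^2$ of the fitted law of $(x^{(1)},z)$. The two integrands are bounded by $4R^2$ and $\kappa R^2$. Both bounds therefore hold under the true law with $\widehat z$ in place of $z$.

Finally, $\widehat z$ is independent of the true $z$ given $x^{(1)}$. So
$$
\mathbb E\|\bar z-\widetilde\gamma(\widehat z)\|^2=\mathbb E\|\bar z-\Phi_1\|^2+\mathbb E\|\Phi_1-\widetilde\gamma(\widehat z)\|^2\le5\eta+O(\varepsilon).
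$$
As $\|\widetilde\gamma\|\le R$, replacing $\bar z$ by $z$ costs at most $4\varepsilon$ by (D.1). ∎

### D.3 Proof of Corollary 1

Add independent Gaussian noise of variance $\sigma^2=\varepsilon/(40\Lambda^2)$ to each view. For a noiseless view $x$, Itô's formula gives
$$
F_i(x+W_{\sigma^2})-z_i=\int_0^{\sigma^2}\nabla F_i(x+W_t)\cdot dW_t+\frac12\int_0^{\sigma^2}\Delta F_i(x+W_t)\,dt,
$$
where $\Delta$ now denotes the Laplacian. The vector $x+W_t$ is a $\sqrt{L^2+t}$-Lipschitz image of a Gaussian vector. By the Itô isometry and the Poincaré inequality, the standard deviation of the right-hand side is at most
$$
\sigma\Lambda+\tfrac12\sigma^2\Lambda\sqrt{L^2+\sigma^2}\le2\sigma\Lambda .
$$
Subtracting a constant from $F_i(x+W_{\sigma^2})$ thus estimates $z_i$ with mean squared error at most $4\sigma^2\Lambda^2$. Hence $5\eta\le\varepsilon D/2$. Apply Theorem 3 at accuracy $\varepsilon/2$. ∎

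## E Proof of Theorem 4

We use the Gaussian case of Theorem 1.5 of Bizeul & Klartag (2025). For $p^{-1/4}<r<1$, there is an $r$-separated set of 1-Lipschitz functions in the unit ball of $L^2(N(0,I_p))$ whose log-cardinality is at least $c\binom p{\lfloor c/r\rfloor^2}$.

Take $n=\lfloor\sqrt M\rfloor$, $p=n-1$ and $r^{-2}=10^{-3}\kappa\log M$. Keep the functions whose means lie in a most populated interval of length $r/2$, and center them. We obtain an $r/2$-separated set $\mathcal H$ of centered 1-Lipschitz functions. Since $\binom pj\ge(p/j)^j$,
$$\log|\mathcal H|\ge M^{c\kappa\log M}.$$

Let $L=1$ and $\sigma^2=1/\kappa$. For $h\in\mathcal H$ and independent $z_1,\dots,z_n\sim N(0,I_p)$, let $P_h$ be the law of
$$
x^{(1)}=(z_i+\sigma\xi_i)_{i\le n},\qquad x^{(2)}=(h(z_i)+\sigma\xi'_i)_{i\le n}.
$$
These models satisfy Assumption 1.

**Separation.** For distinct $h,h'\in\mathcal H$, put $w=h-h'$. It is 2-Lipschitz, so its squared Hermite mass above degree $32/r^2$ is at most $r^2/8$. Its mass at the remaining degrees is therefore at least $r^2/8$.

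Let $u(x)=\mathbb E[w(z_1)\mid z_1+\sigma\xi_1=x]$. This conditional expectation multiplies the squared mass at degree $j$ by $(1+\sigma^2)^{-j}$. Consequently,
$$
\|u\|_2^2\ge\frac{r^2}8e^{-32/(\kappa r^2)}=\frac{r^2}8M^{-0.032}.
$$
Also $\|u\|_4\le\|w\|_4\le C$, so Hölder's inequality gives $\|u\|_1\ge c\|u\|_2^3$. Since $\kappa\le M^{1/10}$, we get $n\|u\|_1^2\ge cM^{0.1}/\log^3M$.

The statistic $n^{-1}\sum_ix_i^{(2)}\operatorname{sign}u(x_i^{(1)})$ has means differing by $\|u\|_1$ under $P_h$ and $P_{h'}$. Its variance is at most $2/n$ under each. Chebyshev's inequality gives $\mathrm{TV}(P_h,P_{h'})\ge1/2$ for large $M$.

**Information.** By data processing,
$$\mathrm{KL}(P_h\|P_{h'})\le n\kappa\|w\|_2^2/2\le2n\kappa .$$
An estimate with error $1/5$ identifies $h$. Fano's inequality therefore requires $2n\kappa N+\log2\ge\frac23\log|\mathcal H|$. Decreasing $c$ proves the theorem. ∎

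## F Proof of Theorem 5

**Step 1: random tables.** Let $m$ be a large integer, $\omega=\pi m^2$ and $n=\lceil4\omega^2\rceil$. Fix a smooth even function $\theta:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals one outside $[-1,1]$. For $a\in[-1,1]^m$, put
$$\Theta(a)=\prod_{j=1}^m\theta(ma_j).$$
For uniform $a$, we have $v:=\mathbb E\Theta(a)^2\ge(1-1/m)^m\ge1/4$.

The function $1-\theta$ is nonnegative with bounded second derivative, so $\theta'^2\le C(1-\theta)$. Therefore
$$
\|\nabla\Theta\|^2\le Cm^2\sum_j(1-\theta(ma_j))\prod_{l\ne j}\theta(ma_l)\le Cm^2 .
$$
The last sum is at most one because it is the probability of exactly one failure in independent trials.

For each $i\le n$ and each orthant $o\in\{\pm1\}^m$, draw a uniform sign $e_{i,o}$ and a number $\zeta_{i,o}$ with density $\cos^2(\pi t/2)$ on $[-1,1]$. All entries are independent, except that $\zeta_{i,-o}=-\zeta_{i,o}$. Define
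$$
U_i(a)=e_{i,\operatorname{sign}a}\,\Theta(a),\qquad V_i(a)=\zeta_{i,\operatorname{sign}a}\,\Theta(a).
$$
These functions are smooth, bounded by one and $Cm$-Lipschitz.

**Step 2: the mixing map.** Let $z$ be uniform on $[-1,1]$. The private component consists of independent uniform blocks $(a_i,b_i)\in[-1,1]^m\times[-1,1]$ for $i\le n$. The dimension $M$ is of order $m^5$. Define $y_i\in[-1,1]$ by
$$
b_i=y_i-n^{-1/2}zU_i(a_i)\sin(\omega y_i).\tag{F.1}
$$
The right-hand side fixes $y_i=\pm1$ and has derivative in $[\frac12,\frac32]$, so $y_i$ is well defined. Put
$$
\psi=-\frac2{v\omega\sqrt n}\sum_iU_i(a_i)\cos(\omega y_i),\qquad
\chi=\frac1{m\sqrt n}\sum_iV_i(a_i),
$$
and set
$$x^{(1)}=(a,\ y,\ z-\psi+\chi).$$

In (F.1), the derivative of $b$ with respect to $z$ has norm at most one. Its derivative with respect to $a$ is block diagonal, with operator norm at most $Cm/\sqrt n$. Thus $(z,a,b)\mapsto(z,a,y)$ is a smooth $C$-bi-Lipschitz map of the cube onto itself. The gradients of $\psi$ and $\chi$ in $(a,y)$ have norm at most $C$, so the final shear is also $C$-bi-Lipschitz.

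Given $z$, $a_i$ and the tables, the density of $y_i$ is
$$
\tfrac12\big(1-n^{-1/2}zU_i(a_i)\,\omega\cos(\omega y_i)\big).\tag{F.2}
$$
The conditional mean of $\cos(\omega y_i)$ is therefore $-n^{-1/2}zU_i(a_i)\omega/2$. The blocks are independent given $z$, so for all tables
$$
\mathbb E[\psi\mid z]=z,\qquad\operatorname{Var}(\psi\mid z)\le64/\omega^2.\tag{F.3}
$$
Equations (F.2) and (F.3), together with the oddness of $V_i$, show that $x^{(1)}$ is centered.

**Step 3: a sample with fresh table entries.** Let $Q_z$ be the law of $x^{(1)}$ given $z$ when every block uses newly drawn entries $(e_i,\zeta_i)$. Let $Q$ be the law of $(a,y,\chi)$ in the same experiment. Averaging (F.2) over $e_i$ makes $(a,y)$ uniform, so $Q$ does not depend on $z$. We claim that
$$
\mathrm{TV}(Q_z,Q)\le C/m\qquad\text{for all }z.\tag{F.4}
$$

Condition on $(a,y,e)$. Then $z-\psi$ is fixed, and $\chi=\sum_iw_i\zeta_i$ with $w_i=\Theta(a_i)/(m\sqrt n)$. Translating $\zeta$ by $(z-\psi)w/\|w\|^2$ translates $\chi$ by $z-\psi$.

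The square root of the density of $\zeta_i$ has a square-integrable derivative on $\mathbb R$. By subadditivity of the squared Hellinger distance, translating $\zeta$ by a vector $t$ moves its law by at most $C\|t\|$ in total variation. The conditional distance in (F.4) is thus at most $C|z-\psi|/\|w\|$.

By Chebyshev's inequality, $\|w\|^2\ge1/(8m^2)$ except with probability $C/n$. By (F.3), $\mathbb E|z-\psi|\le8/\omega$. The total variation distance is therefore at most $Cm/\omega+C/n$, which proves (F.4).

**Step 4: the learner.** Draw the tables at random and give the learner $N\le2^{m/2}$ samples. Draw two test views $x,x'$ with the same $z$ and independent private components.

Call it a collision if, in some block, a test orthant agrees up to sign with a training orthant or with the other test orthant. For large $m$, a collision has probability at most $n(2N+1)2^{1-m}\le1/m$. Without a collision, all table entries used by $x$ and $x'$ are fresh. By (F.4), the joint law of the training data and $(x,x')$ is therefore within $C/m$ of the law in which $(x,x')\sim Q\otimes Q$ independently of the training data.

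Put $\mu=\mathbb E_Q\widehat f$. For fixed tables and training data,
$$
\operatorname{Var}_z\big(\mathbb E[\widehat f(x)\mid z]\big)\le\mathbb E_z\big(\mathbb E[\widehat f(x)\mid z]-\mu\big)^2=\mathbb E\big[(\widehat f(x)-\mu)(\widehat f(x')-\mu)\big].
$$
The last product is bounded by 4 in absolute value and has mean zero under $Q\otimes Q$. Its average over the tables and training data is therefore at most $C/m$, and some choice of tables attains this bound. Since $M$ is of order $m^5$, the theorem follows. ∎
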